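\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Fix}{Fix}
\begin{document}

\title{Sharp lower bounds for inertial three-operator splitting in nuclear norm image inpainting}
\author{Claude}
\date{Autonomous unpublished manuscript}
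\maketitle

{\bf Abstract.}
Cui, Tang and Yang proved the convergence of an inertial three-operator splitting algorithm, applied it to nonnegative image inpainting with nuclear norm regularization, and left its rate open. We study this rate on $n\times n$ images, for nondecreasing inertia and for their safeguarded inertia, under explicit parameter bounds. If the limit has rank $r$ with $3\le r<n$, the worst-case error is exactly of order $k^{-1/(2^{n-r+1}-2)}$. The lower bound holds from the zero image and from the zero-filled image. We also show that the worst growth order of the objective is exactly $2^{n-2}$ for $n\ge4$. Finally, for fixed parameter bounds and $n\ge4$, we construct integer data of size $O(n)$ with a unique solution of rank three, on which the relative error from these starting points exceeds $1\%$ for $2^{2^{n-2}}$ iterations.

\section{Introduction}

The three-operator splitting algorithm of Davis and Yin \cite{DY} minimizes a sum of three convex functions by one gradient step and two proximal steps per iteration. Cui, Tang and Yang \cite{CTY} added an inertial step and proved convergence by means of the inertial Krasnoselskii-Mann iteration \cite{Mainge,BCH}. Their application is the inpainting problem
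\begin{equation}\label{model}
\min_{x\in\cC}\ \frac12\|P_\Omega(x-u)\|^2+\mu\|x\|_* .
\end{equation}
Here $u\in\R^{m\times n}$ with $m\ge n$, $\mu>0$, and $P_\Omega$ sets the pixels outside the observed set $\Omega$ to zero. In \cite{CTY}, $\cC$ is the set of entrywise nonnegative matrices. We also allow $\cC=\R^{m\times n}$, in which case the algorithm contains Soft-Impute \cite{MHT}. No rate is proved in \cite{CTY}, and the rate for convex minimization is listed there as future work.

Rates for (\ref{model}) are usually derived from error bounds. Zhou and So \cite{ZS} proved a Lipschitzian error bound for nuclear norm regularization under a strict complementarity condition, and showed by an example that it can fail otherwise. Yu, Li and Pong \cite{YLP} obtained the Kurdyka-{\L}ojasiewicz exponent $1/2$ for a wider class under a similar condition. These results do not say how slow the degenerate case can be.

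More is known for semidefinite feasibility. Sturm \cite{Sturm} proved an error bound with exponent $2^{-d}$, where $d$ is the singularity degree, and gave an example based on repeated squaring. Drusvyatskiy, Li and Wolkowicz \cite{DLW} deduced the rate $O(k^{-1/(2^{d+1}-2)})$ for alternating projections. Ochiai, Sekiguchi and Waki \cite{OSW} showed that for $d=2$ this rate is attained in some instances, from suitable starting points, and is pessimistic in others. The constraints in these works are arbitrary linear equations, whereas (\ref{model}) only prescribes single entries. For entrywise constraints, Tanigawa \cite{Tan} found positive semidefinite completion problems of singularity degree at least $\lfloor(n-1)/3\rfloor$. A large singularity degree alone, however, gives no lower bound for an algorithm.

In this paper we determine how far the convergence theorems of \cite{CTY} can be strengthened on (\ref{model}). We work under either of two parameter conditions, (P1) and (P2) in Section \ref{sec:alg}. They contain, respectively, the conditions of \cite[Theorem 3.1]{CTY} and the safeguarded inertia recommended in \cite{CTY}. Our results are as follows.

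\noindent (i) For $n\ge4$, the objective of every instance has growth order $2^{n-2}$, and no smaller order holds for all $n\times n$ instances (Theorem \ref{thm:growth} and Lemma \ref{lem:valley}).

\noindent (ii) If the limit has rank $r<n$, the error is $O(k^{-1/(2^{n-r+1}-2)})$, without any complementarity or uniqueness assumption. For $n\times n$ nonnegative inpainting and every $3\le r<n$, this order is attained from both standard starting points (Theorems \ref{thm:upper} and \ref{thm:lower}). For $n\ge4$, the exact worst case over all $n\times n$ instances whose limit has no zero pixel is $k^{-1/(2^{n-2}-2)}$. For Soft-Impute this is the exact worst case over all $n\times n$ instances.

\noindent (iii) The slowness is not only asymptotic. For $n\ge4$ there are integer data of size $O(n)$ on which $2^{2^{n-2}}$ iterations from these starting points do not reach relative error $1\%$ (Theorem \ref{thm:lower}). For a $10\times10$ image this is $2^{256}$ iterations.

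The examples depend on the parameter bounds through one scale factor, but not on the parameter sequences.

Section 2 collects the facts on error bounds that we need. Section 3 states the algorithm and proves the upper bounds. Section 4 constructs the slow images and proves the lower bounds. Section 5 lists what remains open.

\section{Preliminaries}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The symmetric and the positive semidefinite matrices of order $N$ form $\Sy^N$ and $\Sy^N_+$. The letters $c$ and $C$ denote positive constants that may change from line to line. Put
$$
h(x)=\tfrac12\|P_\Omega(x-u)\|^2,\qquad g(x)=\mu\|x\|_*,\qquad f=\delta_{\cC},\qquad F=f+g+h .
$$
The solution set $\cX$ of (\ref{model}) is nonempty and compact. Let $F^*$ be the optimal value.

\begin{definition}
$F$ has growth order $p$ if, on each bounded set, $\dist(x,\cX)^p\le C(F(x)-F^*)$ for some $C$.
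\end{definition}

For convex functions, growth order $p$ corresponds to the Kurdyka-{\L}ojasiewicz exponent $1-1/p$ \cite{BNPS}.

\begin{lemma}\label{lem:poly}
Let $\cP$ be a nonempty polyhedron and $\cF$ a nonempty closed convex set in a Euclidean space.

\noindent \emph{(i)} (Hoffman \cite{Hoffman}) The distance to $\cP$ is at most a constant times the largest violation of any fixed finite linear system defining $\cP$.

\noindent \emph{(ii)} (\cite[Theorem 20.2]{Rock}) If $\cP\cap\ri\cF=\emptyset$, some hyperplane separates $\cP$ and $\cF$ and does not contain $\cF$.

\noindent \emph{(iii)} (\cite{BBL}) If $\cP\cap\ri\cF\ne\emptyset$, then $\dist(x,\cP\cap\cF)\le C\dist(x,\cP)$ on each bounded subset of $\cF$.
\end{lemma}

The next lemma is Sturm's bound \cite{Sturm} with a polyhedron in place of an affine space; see also \cite{Lou}. We include the proof because we shall refine one of its steps. For a subspace $V\subset\R^N$, let $\cF_V=\{S\in\Sy^N_+:\ran S\subset V\}$.

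\begin{definition}
Let $\cP\subset\Sy^N$ be a polyhedron. A proper subspace $V'$ of $V$ is a reduction of $V$ if there is $Z\in\Sy^N$ such that $\langle Z,S\rangle\le0$ on $\cP$, and the quadratic form of $Z$ on $V$ is positive semidefinite with kernel $V'$.
\end{definition}

\begin{lemma}\label{lem:sturm}
Let $\bar S\in\cP\cap\Sy^N_+$. Let $\R^N=V_0\supset\dots\supset V_d$ be a chain of reductions that cannot be extended. Then $\ran\bar S\subset V_d$, hence $d\le\dim\ker\bar S$, and on each bounded subset of $\Sy^N_+$,
\begin{equation}\label{sturm}
\dist(S,\cP\cap\Sy^N_+)\le C\dist(S,\cP)^{2^{-d}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $V'$ be a reduction of $V$, and let $S$ lie in a bounded subset of $\cF_V$. Then $\langle Z,S\rangle\le\|Z\|\dist(S,\cP)$. So the diagonal block of $S$ on the complement of $V'$ in $V$ is $O(\dist(S,\cP))$. As $S$ is positive semidefinite, its off-diagonal block is $O(\dist(S,\cP)^{1/2})$. Hence
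\begin{equation}\label{onestep}
\dist(S,\cF_{V'})\le C\dist(S,\cP)^{1/2}.
\end{equation}
In particular $\cP\cap\cF_V=\cP\cap\cF_{V'}$.

Suppose that $\cP\cap\ri\cF_{V_d}=\emptyset$. The hyperplane from Lemma \ref{lem:poly}(ii) passes through $0$, because $\cF_{V_d}$ is a cone that meets $\cP$. Its normal then gives a reduction of $V_d$, a contradiction. Now project $S$ successively onto $\cF_{V_1},\dots,\cF_{V_d}$, using (\ref{onestep}) at each step, and apply Lemma \ref{lem:poly}(iii).
\end{proof}

For $\|Y\|_2\le1$, put $\Gamma(x,Y)=\|x\|_*-\langle x,Y\rangle\ge0$. The following estimates are a form of the calmness properties of the nuclear norm; compare \cite{ZS}.

\begin{lemma}\label{lem:gap}
\emph{(i)} Let $\|\bar Y\|_2\le1$. Let the $n'$ columns of $U_1$ and $V_1$ be all the orthonormal singular pairs of $\bar Y$ for the singular value $1$. Put $\mathcal K=\{U_1SV_1^T:S\in\Sy^{n'}_+\}$. Then $\Gamma(\cdot,\bar Y)=0$ on $\mathcal K$, and
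$$
\dist(x,\mathcal K)^2\le C\|x\|_*\,\Gamma(x,\bar Y)\quad\text{for all }x,
$$
where $C$ depends only on $\bar Y$.

\noindent \emph{(ii)} Let $\bar x=U_r\Sigma V_r^T$ be a compact singular value decomposition, and let $U_\perp,V_\perp$ complete $U_r,V_r$ to orthogonal matrices. Every $Y$ with $\|Y\|_2\le1$ lies within $C\,\Gamma(\bar x,Y)^{1/2}$ of
$$
\partial\|\cdot\|_*(\bar x)=\{U_rV_r^T+U_\perp BV_\perp^T:\|B\|_2\le1\},
$$
where $C$ depends only on $\bar x$.
\end{lemma}

\begin{proof}
For unit vectors $a,b$ and $\|Y\|_2\le1$,
\begin{equation}\label{unit}
2(1-a^TYb)=\|a-Yb\|^2+(1-\|Yb\|^2).
\end{equation}

(i) On $\mathcal K$, both terms of $\Gamma$ equal $\tr S$. Let $b'=V_1V_1^Tb$. Then $1-\|\bar Yb\|^2\ge c\|b-b'\|^2$. By (\ref{unit}), $ab^T$ is within $C(1-a^T\bar Yb)^{1/2}$ of $\bar Yb'b'^T\in\mathcal K$. Sum over the singular value decomposition of $x$ and use the Cauchy-Schwarz inequality.

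(ii) Apply (\ref{unit}) to $Y$ and $Y^T$ at each singular pair of $\bar x$. This gives $\|YV_r-U_r\|^2+\|Y^TU_r-V_r\|^2\le C\,\Gamma(\bar x,Y)$. Take $B=U_\perp^TYV_\perp$.
\end{proof}

\section{Upper bounds for the inertial three-operator splitting algorithm}

\subsection{The algorithm and an energy inequality}\label{sec:alg}

\begin{algorithm}[htb]
\caption{Inertial three-operator splitting for (\ref{model}) \cite{CTY}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $z^{-1}=z^0$, and parameters $\gamma,\alpha_k,\lambda_k$. For $k=0,1,2,\dots$:
\STATE $y^k=z^k+\alpha_k(z^k-z^{k-1})$;
\STATE $x_g^k=\prox_{\gamma g}y^k$;
\STATE $x_f^k=P_{\cC}(2x_g^k-y^k-\gamma\nabla h(x_g^k))$;
\STATE $z^{k+1}=y^k+\lambda_k(x_f^k-x_g^k)$.
\end{algorithmic}
\end{algorithm}

We assume that $0<\gamma<4$, $0\le\alpha_k\le\alpha<1$ and $0<\underline\lambda\le\lambda_k\le\bar\lambda$. We call $\gamma,\alpha,\underline\lambda,\bar\lambda$ the \emph{parameter bounds}. We further assume one of the following.

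\noindent (P1) $\{\alpha_k\}$ is nondecreasing and $\displaystyle\bar\lambda<\Big(2-\frac\gamma2\Big)\frac{(1-\alpha)^2}{1-\alpha+2\alpha^2}$.

\noindent (P2) $\alpha_k\|z^k-z^{k-1}\|^2\le k^{-2}$ for $k\ge1$, and $\displaystyle\bar\lambda<2-\frac\gamma2$.

\begin{remark}\rm
Condition (P2) covers the rule $\alpha_k=\min\{(k\|z^k-z^{k-1}\|)^{-2},\alpha\}$ of \cite{CTY}. Condition (P1) combines the ranges in \cite{AT,MFP} and contains those of \cite[Theorem 3.1]{CTY}. Indeed, the relaxation bound there decreases in its auxiliary constant $\sigma$. At $\sigma=0$, with $\xi=(1-\alpha)(\delta+\alpha)$ for the auxiliary constant $\delta$, the comparison reduces to $\xi^2-\alpha(3+\alpha)\xi+\alpha(1+\alpha)^2\ge0$. The discriminant is $\alpha(\alpha-1)(\alpha^2+3\alpha+4)\le0$.

Soft-Impute is the case $\cC=\R^{m\times n}$, $\alpha=0$, $\gamma=\lambda_k=1$, $z^0=P_\Omega u$. It satisfies (P1).
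\end{remark}

Let $T$ be the continuous map $y^k\mapsto y^k+x_f^k-x_g^k$. Put $\Delta^k=z^k-z^{k-1}$, $\rho^k=x_g^k-x_f^k$, and
$$
v_g^k=\frac{y^k-x_g^k}\gamma\in\partial g(x_g^k),\qquad v_h^k=\nabla h(x_g^k),\qquad v_f^k=\frac{\rho^k}\gamma-v_g^k-v_h^k\in\partial f(x_f^k).
$$
The fixed points of $T$ are the points $z^*=x^*+\gamma v_g^*$, where $v_f^*,v_g^*,v_h^*$ are subgradients of $f,g,h$ at $x^*$ with sum zero. Every $x^*\in\cX$ arises in this way. Given $z^*$, put for $\phi\in\{f,g,h\}$
$$
\tilde\phi(x)=\phi(x)-\phi(x^*)-\langle v_\phi^*,x-x^*\rangle\ge0,\qquad \tilde v_\phi^k=v_\phi^k-v_\phi^* .
$$
Then $\tilde f+\tilde g+\tilde h=F-F^*$ and $\tilde v_h^k=P_\Omega(x_g^k-x^*)$. Define
$$
D_k=\langle x_f^k-x^*,\tilde v_f^k\rangle+\langle x_g^k-x^*,\tilde v_g^k\rangle+\|\tilde v_h^k\|^2,\qquad G_k=D_k+\|\rho^k\|^2+\|\Delta^{k+1}\|^2 .
$$
All the terms are nonnegative, and $\tilde f(x_f^k)+\tilde g(x_g^k)+\tilde h(x_g^k)\le D_k$ by convexity.

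The next lemma follows the arguments of \cite{AA,Mainge,BCH}. What matters for the lower bounds is that the comparison point $W$ need not be a solution.

\begin{lemma}\label{lem:energy}
Assume \emph{(P1)} or \emph{(P2)}. There is $L\ge1$, depending only on the parameter bounds, with the following property. Let $z^*\in\Fix T$, $W\in\cC$, $w=W+\gamma v_g^*$ and $\epsilon=F(W)-F^*$. Then for $0\le j\le k$,
\begin{align}
\max\{\|z^k-w\|^2,\|y^k-w\|^2\}&\le L\Big(\|z^j-w\|^2+\|\Delta^j\|^2+\frac1{j+1}+(k-j)\epsilon\Big),\label{E1}\\
\sum_{i\ge j}G_i&\le L\Big(\|z^j-z^*\|^2+\|\Delta^j\|^2+\frac1{j+1}\Big).\label{E2}
\end{align}
Moreover, $\{z^k\}$ converges to a fixed point of $T$.
\end{lemma}

\begin{proof}
Choose $\theta\in(0,2-\gamma/2)$ such that the inequality in (P1) or (P2) still holds with $\theta$ in place of $2-\gamma/2$. Define $\chi\in(0,1)$ by $\theta=2-\gamma/(2-2\chi)$. We omit the index $k$ for the moment. From $y-w=x_g-W+\gamma\tilde v_g$ and $\rho=\gamma(\tilde v_f+\tilde v_g+\tilde v_h)$, we get
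$$
\langle y-w,\rho\rangle=\|\rho\|^2+\gamma\big[\langle x_f-W,\tilde v_f\rangle+\langle x_g-W,\tilde v_g\rangle+\langle x_g-W,\tilde v_h\rangle-\langle\rho,\tilde v_h\rangle\big].
$$
The first two terms in the bracket are at least $-\tilde f(W)$ and $-\tilde g(W)$. By Young's inequality,
$$
\langle x_g-W,\tilde v_h\rangle\ge(1-\chi)\|\tilde v_h\|^2-\frac{\tilde h(W)}{2\chi},\qquad
\langle\rho,\tilde v_h\rangle\le(1-\chi)\|\tilde v_h\|^2+\frac{\|\rho\|^2}{4(1-\chi)} .
$$
Hence $2\langle y^k-w,\rho^k\rangle\ge\theta\|\rho^k\|^2+\beta_k$ with $\beta_k=-2\gamma\epsilon/\chi$. If $W=x^*$, the bracket equals $D_k-\langle\rho,\tilde v_h\rangle$, and we may take $\beta_k=2\gamma\chi D_k$ instead. With $\varphi_k=\|z^k-w\|^2$, it follows that
\begin{equation}\label{basic}
\begin{aligned}
\varphi_{k+1}\le{}&\varphi_k+\alpha_k(\varphi_k-\varphi_{k-1})+\alpha_k(1+\alpha_k)\|\Delta^k\|^2\\
&-\lambda_k(\theta-\lambda_k)\|\rho^k\|^2-\lambda_k\beta_k .
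\end{aligned}
\end{equation}

Assume (P1), and put $\nu=\theta/\bar\lambda-1$. Since $\lambda_k\rho^k=\alpha_k\Delta^k-\Delta^{k+1}$,
$$
\lambda_k(\theta-\lambda_k)\|\rho^k\|^2\ge\nu(1-\alpha)\big(\|\Delta^{k+1}\|^2-\alpha\|\Delta^k\|^2\big).
$$
Let $\delta=\alpha(1+\alpha)+\nu\alpha(1-\alpha)$ and $\delta'=\nu(1-\alpha)^2-\alpha(1+\alpha)$. Then $\delta'>0$ by the choice of $\theta$. As $\alpha_k\le\alpha_{k+1}$, the quantity $H_k=\varphi_k-\alpha_k\varphi_{k-1}+\delta\|\Delta^k\|^2$ satisfies $H_{k+1}\le H_k-\delta'\|\Delta^{k+1}\|^2-\lambda_k\beta_k$. Therefore
$$
\varphi_k-\alpha\varphi_{k-1}+\sum_{i=j}^{k-1}\big(\delta'\|\Delta^{i+1}\|^2+\lambda_i\beta_i\big)\le\varphi_j+\delta\|\Delta^j\|^2 .
$$
By induction, $(1-\alpha)\varphi_k\le\varphi_j+\delta\|\Delta^j\|^2+C(k-j)\epsilon$. Taking $W=x^*$ and using $\lambda_i\|\rho^i\|\le\|\Delta^i\|+\|\Delta^{i+1}\|$, we also obtain (\ref{E2}).

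Assume (P2). Then $\sum_{i\ge j}\alpha_i\|\Delta^i\|^2\le4/(j+1)$. Let $\psi_k=\max\{\varphi_k-\varphi_{k-1},0\}$. We have $\psi_j\le\varphi_j$, and (\ref{basic}) gives $\psi_{k+1}\le\alpha\psi_k+2\alpha_k\|\Delta^k\|^2+C\epsilon$. Thus
$$
(1-\alpha)\sum_{i=j}^{k-1}\psi_i\le\varphi_j+\frac8{j+1}+C(k-j)\epsilon .
$$
Summing (\ref{basic}) now gives the bound on $\varphi_k$ in (\ref{E1}). With $W=x^*$ and $\|\Delta^{i+1}\|^2\le2\alpha_i\|\Delta^i\|^2+2\bar\lambda^2\|\rho^i\|^2$, it gives (\ref{E2}).

In both cases the bound on $y^k$ follows from $\|y^k-w\|\le2\|z^k-w\|+\|z^{k-1}-w\|$. Finally, $\{z^k\}$ is bounded and $G_k\to0$, so it has a cluster point in $\Fix T$. By (\ref{E1}) with $w$ equal to that point, the whole sequence converges to it.
\end{proof}

\subsection{The growth order}

\begin{theorem}\label{thm:growth}
Let $z^*\in\Fix T$, and let $x^*$ have rank $r$. Suppose that either $s=n-r$, or $n\ge4$ and $s=n-3$. Then for $x$ and $x'\in\cC$ in a bounded set,
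\begin{equation}\label{growth}
\dist(x,\cX)^{2^{s+1}}\le C\big(\tilde h(x)+\tilde g(x)+\tilde f(x')+\|x-x'\|^2\big).
\end{equation}
In particular, every instance of (\ref{model}) with $n\ge4$ has growth order $2^{n-2}$.
\end{theorem}

\begin{proof}
Put $\bar Y=v_g^*/\mu$, so that $\tilde g=\mu\Gamma(\cdot,\bar Y)$. The matrix $v_f^*$ is entrywise nonpositive, and $\tilde f=-\langle v_f^*,\cdot\rangle$ on $\cC$. Let $\Omega'$ be the union of $\Omega$ and the support of $v_f^*$. With the notation of Lemma \ref{lem:gap}(i), let
$$
\cP=\{S\in\Sy^{n'}:U_1SV_1^T\text{ lies in $\cC$ and agrees with $x^*$ on }\Omega'\}.
$$
Then $\cX=\{U_1SV_1^T:S\in\cP\cap\Sy^{n'}_+\}$. Let $\epsilon$ be the sum on the right of (\ref{growth}). By Lemmas \ref{lem:gap}(i) and \ref{lem:poly}(i), there is $S\in\Sy^{n'}_+$ with
$$
\|x-U_1SV_1^T\|+\dist(S,\cP)\le C\sqrt\epsilon .
$$
So it suffices to prove (\ref{sturm}) with the exponent $2^{-s}$. For $s=n-r$, this follows from Lemma \ref{lem:sturm}.

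Now let $n\ge4$ and $s=n-3$. Let $\bar S\in\cP\cap\Sy_+^{n'}$ have maximal rank $\bar r$. By convexity, its range contains the range of every member of $\cP\cap\Sy_+^{n'}$. Lemma \ref{lem:sturm} settles the case $\bar r\ge3$, so assume $\bar r\le2$.

Regard $\Omega'$ as a bipartite graph on the row and column indices. Let $\xi_i$ be the row of $U_1$ or $V_1$ belonging to the vertex $i$. The entries of $U_1SV_1^T$ are then $\xi_i^TS\xi_j$. The matrix $\mu\bar Y=-v_h^*-v_f^*$ is supported on $\Omega'$, and
\begin{equation}\label{equil}
\xi_i=\sum_j\bar Y_{ij}\xi_j\quad\text{for each row }i,\qquad \xi_j=\sum_i\bar Y_{ij}\xi_i\quad\text{for each column }j .
\end{equation}
Hence $\xi_i^TS\xi_i$ is constant on $\cP$ for every vertex $i$.

Write $\bar S=QQ^T$, where $Q$ has $\bar r$ columns, and put $\pi_i=Q^T\xi_i$. We shall use the following fact.

\noindent $(*)$ If $\|\pi_i'\|=\|\pi_i\|$ for all vertices, and the $m\times n$ matrix $(\langle\pi_i',\pi_j'\rangle)$ lies in $\cC$ and agrees with $x^*$ on $\Omega$, then it is a solution.

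\noindent Indeed, its nuclear norm is at most $\frac12\sum_i\|\pi_i'\|^2=\tr\bar S=\|U_1\bar SV_1^T\|_*$.

Let $\cN$ be spanned by those $\nu\in\ker\bar S$ that equal some $\xi_i$, or are a linear combination of $\xi_i$ and $\xi_j$ for some $(i,j)\in\Omega'$. For each such $\nu$, the function $\nu^TS\nu$ is constant on $\cP$, and therefore zero. So if $\cN\ne\{0\}$, then $\cN^\perp$ is a reduction of $\R^{n'}$. In that case we start the chain of Lemma \ref{lem:sturm} with it.

\emph{Case 1: $\bar r\le1$.} Delete the vertices with $\pi_i=0$; their vectors $\xi_i$ lie in $\cN$. On each component of the remaining graph, the $\xi_i$ are proportional modulo $\cN$. Thus $\dim\cN^\perp$ is at most the number of components. By (\ref{equil}), each component contains a row and a column. If there were two components, we could embed the $\pi_i$ in a plane and rotate one component by a small angle. By $(*)$ this would give a solution of rank two. Hence $\dim\cN^\perp=\bar r$, and $d\le1\le n-3$.

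\emph{Case 2: $\bar r=2$.} Here $d\le n-2$, and we may assume that $d=n-2\ge2$. The last reduction then goes from a three-dimensional space $V\subset\cN^\perp$ to $V'=\ran\bar S$. Let $\nu\in V$ be a unit vector orthogonal to $V'$, and let
$$
\cP'=\{S'\in\cP:\ran S'\subset V,\ \nu^TS'\nu=0\}.
$$
We claim that $S'\nu=0$ for every $S'\in\cP'$.

We can write $S'-\bar S=Q\dot Q^T+\dot QQ^T$ with $\ran\dot Q\subset V$. Put $\dot\pi_i=\dot Q^T\xi_i$. Then $\langle\pi_i,\dot\pi_i\rangle=0$. Since $\dot Q^T$ vanishes on $\cN$, we have $\dot\pi_i=0$ whenever $\pi_i=0$. So $\dot\pi_i=\omega_i\pi_i^\perp$ for some $\omega_i\in\R$, where $\perp$ denotes rotation by a right angle.

Let $(i,j)\in\Omega'$ with $\pi_i,\pi_j\ne0$. If $\pi_i$ and $\pi_j$ are not parallel, then
$$
0=\xi_i^T(S'-\bar S)\xi_j=(\omega_i-\omega_j)\langle\pi_i^\perp,\pi_j\rangle
$$
gives $\omega_i=\omega_j$. If $\pi_i=a\pi_j$, then $\xi_i-a\xi_j\in\cN$, so $\dot\pi_i=a\dot\pi_j$, and again $\omega_i=\omega_j$.

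Rotate each $\pi_i$ by the angle $t\omega_i$, and let $x(t)$ be the matrix of inner products. It agrees with $x^*$ on $\Omega'$, and $\dot x(0)=U_1(S'-\bar S)V_1^T$. In the nonnegative model, an entry that vanishes at $t=0$ is a multiple of $\sin(t(\omega_i-\omega_j))$ with initial slope $\xi_i^TS'\xi_j\ge0$. Hence $x(t)\in\cC$ for small $t\ge0$. By $(*)$, $x(t)\in\cX$, and so $U_1^Tx(t)V_1\nu=0$. Differentiating at $t=0$ proves the claim.

For $S\in\cF_V$ we have $0\le\nu^TS\nu\le C\dist(S,\cP)$, by the definition of a reduction. The claim and Lemma \ref{lem:poly}(i) give
$$
\dist(S,\cF_{V'})\le2\|S\nu\|\le2\dist(S,\cP')\le C\dist(S,\cP).
$$
Thus the last step holds with exponent $1$ in (\ref{onestep}). The proof of Lemma \ref{lem:sturm} then gives the exponent $2^{-(d-1)}=2^{-s}$.
\end{proof}

\subsection{The convergence rate}

The iterates $z^k$ carry a multiplier, which may be as degenerate as the image. We therefore need a dual error bound as well. The passage from error bounds to rates is of the kind used in \cite{DLW,BLT}.

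\begin{theorem}\label{thm:upper}
Assume \emph{(P1)} or \emph{(P2)}. Let $z^*=\lim z^k$, and let $x^*=\prox_{\gamma g}z^*$ have rank $r$. Suppose that one of the following holds.

\noindent \emph{(a)} $s=\max\{n-r,1\}$.

\noindent \emph{(b)} $n\ge4$, $s=n-3$, and either $\cC=\R^{m\times n}$ or $x^*$ has no zero pixel.

\noindent Then, with $p=2^{s+1}$,
$$
\|z^k-z^*\|+\|x_g^k-x^*\|+\|x_f^k-x^*\|=O\big(k^{-1/(p-2)}\big).
$$
\end{theorem}

\begin{proof}
Let $\cV=\{v\in\partial g(x^*):-v-v_h^*\in\partial f(x^*)\}$. For $v\in\cV$, form $\tilde f,\tilde g,\tilde h$ with $v$ in place of $v_g^*$. These functions are nonnegative and their sum vanishes on $\cX$. So $f,g,h$ have these same subgradients at every solution, and $\cX+\gamma\cV\subset\Fix T$.

By Theorem \ref{thm:growth}, $\dist(x_g^k,\cX)\le CG_k^{1/p}$. We show next that
\begin{equation}\label{dual}
\dist(v_g^k,\cV)\le CG_k^{1/p}\quad\text{for large }k.
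\end{equation}
In case (b), $v_f^k=v_f^*=0$ for large $k$. Then $\tilde v_g^k=\rho^k/\gamma-\tilde v_h^k=O(\sqrt{G_k})$, which suffices.

In case (a), the first two terms of $D_k$ equal
$$
\tilde f(x_f^k)-\langle x^*,v_f^k\rangle\quad\text{and}\quad\tilde g(x_g^k)+\mu\Gamma(x^*,v_g^k/\mu),
$$
and all four summands are nonnegative. By Lemma \ref{lem:gap}(ii), $v_g^k$ is within $C\sqrt{G_k}$ of
$$
v(B)=\mu(U_rV_r^T+U_\perp BV_\perp^T)\quad\text{for some }\|B\|_2\le1 .
$$
Also $-v_g^k-v_h^*=v_f^k+O(\sqrt{G_k})$. Hence $B$ violates the linear system $-v(B)-v_h^*\in\partial f(x^*)$ by at most $C\sqrt{G_k}$. The matrices
$$
\begin{pmatrix}I_{m-r}&B\\B^T&I_{n-r}\end{pmatrix}
$$
for which $B$ satisfies this system form a polyhedron. Its positive semidefinite members correspond to $\cV$, and their kernels have dimension at most $n-r$. Lemmas \ref{lem:poly}(i) and \ref{lem:sturm} now give (\ref{dual}).

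Consequently, for large $i$ there is $\hat z\in\Fix T$ with $\|z^{i+1}-\hat z\|\le CG_i^{1/p}$. By (\ref{E1}) with $w=\hat z$, all later iterates, and hence $z^*$, lie within $C(G_i^{2/p}+1/i)^{1/2}$ of $\hat z$. Put $R_j=\sum_{i\ge j}G_i$, and choose $i\in[j,2j)$ with $G_i\le R_j/j$. Using (\ref{E2}) at time $i+1$, we obtain
\begin{equation}\label{rec}
R_{2j}+\sup_{k\ge2j}\|z^k-z^*\|^2\le C\big((R_j/j)^{2/p}+1/j\big).
\end{equation}
Since $p\ge4$, the numbers $q_l=2^{2l/(p-2)}R_{2^l}$ satisfy $q_{l+1}\le C(q_l^{2/p}+1)$, so they are bounded. Then (\ref{rec}) gives the rate for $z^k$. The other two rates follow because $x_g^k$ and $x_f^k$ are Lipschitz functions of $y^k$.
\end{proof}

\section{Lower bounds for the image inpainting problem}

\subsection{A family of slow images}\label{sec:ex}

The image will be the Gram matrix of a chain of vectors, each of which can turn only by about the square root of the displacement of the next. This is the repeated squaring of \cite{Sturm} in geometric form. Related chains occur in rigidity theory \cite{Tarnai,CG,Tan}. Here every link costs just one pixel row, and a rescaling makes the flat direction dominate all others.

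Let $m=n$, $3\le r<n$, $s=n-r$ and $p=2^{s+1}$. In $\R^3\subset\R^r$, define
$$
b_0=(1,0,0),\qquad b_1=(1,1,0),
$$
$$
a_0=(1,0,10),\quad a_1=(8,0,10),\quad a_2=(15,7,10),\quad a_3=(8,7,10),
$$
and extend these by $b_{l+2}=b_l$ and $a_{l+4}=a_l$. Then
\begin{equation}\label{chain}
a_{l+1}-a_l=\sigma_lb_l,\qquad\sigma_l\in\{7,-7\}.
\end{equation}
Let $c_j=b_0+e_j$ for $4\le j\le r$, where $e_j$ is the $j$th unit vector. We index rows and columns by the $n$ symbols
$$
a_0,\dots,a_s,\ b_0,\ b_1,\ c_4,\dots,c_r,
$$
and let $M$ be the Gram matrix of these vectors. It has rank $r$ and integer entries between $1$ and $374$.

Call $a_s,b_0,b_1,c_4,\dots,c_r$ the \emph{base}. Let $\Omega$ be the symmetric set formed by all pairs of base symbols, together with
$$
(a_l,a_l),\quad(a_l,a_{l+1}),\quad(a_l,b_l)\qquad(0\le l<s)
$$
and their transposes. The diagonal is observed. The two \emph{special pixels} $(a_0,b_1)$ and $(b_1,a_0)$ are missing. Let $E$ be their indicator matrix.

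For an integer $K\ge\sqrt n$, let $\Lambda$ be the diagonal matrix with entry $K$ at $a_0$ and $b_1$, and entry $1$ elsewhere. The data are
\begin{equation}\label{data}
x^*=\Lambda M\Lambda,\qquad u=P_\Omega x^*+I,\qquad\mu=1 .
\end{equation}
The entries of $u$ are integers between $0$ and $400K^2$. The special pixels of $x^*$ equal $K^2$.

\begin{lemma}\label{lem:unique}
$M$ is the only positive semidefinite matrix that agrees with $M$ on $\Omega$. For either choice of $\cC$, the matrix $x^*$ is the unique solution of (\ref{model}), and $z^*=x^*+\gamma I$ is a fixed point of $T$, with $v_g^*=I$ and $v_f^*=0$.
\end{lemma}

\begin{proof}
Write a positive semidefinite completion as a Gram matrix of primed vectors. The base block is observed, so after an isometry the base vectors are the original ones. Suppose that $a_{l+1}'=a_{l+1}$ with $l<s$. By (\ref{chain}),
$$
\langle a_l',a_l\rangle=\langle a_l',a_{l+1}\rangle-\sigma_l\langle a_l',b_l\rangle=\|a_l\|^2=\|a_l'\|^2 .
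$$
Thus $a_l'=a_l$, and the first assertion follows by downward induction.

Next, $\nabla h(x^*)=-I$ and $I\in\partial g(x^*)$, so $z^*$ is a fixed point. For $x\in\cC$,
\begin{equation}\label{excess}
F(x)-F^*=\tfrac12\|P_\Omega(x-x^*)\|^2+\|x\|_*-\tr x .
\end{equation}
This vanishes only if $x$ is positive semidefinite and agrees with $x^*$ on $\Omega$. Apply the first assertion to $\Lambda^{-1}x\Lambda^{-1}$.
\end{proof}

\begin{lemma}\label{lem:valley}
For every $t\in[0,1]$, there is a positive semidefinite, entrywise nonnegative matrix $W(t)$ whose special pixels equal $K^2(1-t)$, such that
\begin{align}
F(W(t))-F^*&\le98(t/2)^p\le7t^p,\label{flat}\\
\|W(t)-x^*+K^2tE\|&\le c\sqrt n\,Kt,\label{line}
\end{align}
where $c$ is absolute. In particular, $F$ has no growth order smaller than $p$.
\end{lemma}

\begin{proof}
Let $\nu_l=(0,1,0)$ for even $l$ and $\nu_l=(1,-1,0)$ for odd $l$. Then
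$$
\langle\nu_l,b_l\rangle=0,\qquad\langle\nu_l,b_{l+1}\rangle=1,\qquad0\le\langle\nu_l,a_l\rangle\le8 .
$$
For $|\tau|\le1$, put $d_l(\tau)=\tau\nu_l+\zeta e_3$, where $10+\zeta$ is the positive root of
$$
(10+\zeta)^2=100-2\tau\langle\nu_l,a_l\rangle-\tau^2\|\nu_l\|^2 .
$$
The right side differs from $100$ by at most $18|\tau|$. So $10+\zeta>9$, $|\zeta|\le|\tau|$ and $\|d_l(\tau)\|^2\le3\tau^2$. Moreover, $a_l+d_l(\tau)$ has the same norm as $a_l$ and the same inner product with $b_l$.

We set $a_l'=a_l+d_l(\tau_l)$ for $l<s$, starting from $\tau_0=-t$. Given $\tau_l$ with $l+1<s$, consider the continuous function
\begin{align*}
\psi(\tau)&=\|a_{l+1}+d_{l+1}(\tau)-a_l'\|^2-\|a_{l+1}-a_l\|^2\\
&=2\sigma_l\tau+\|d_{l+1}(\tau)-d_l(\tau_l)\|^2 .
\end{align*}
We have $\psi(0)\ge0$. At $\tau=-\operatorname{sgn}(\sigma_l)\tau_l^2/2$, we have $\psi\le-7\tau_l^2+3(3\tau_l/2)^2\le0$. Let $\tau_{l+1}$ be a zero between these two points. Then $\langle a_l',a_{l+1}'\rangle=\langle a_l,a_{l+1}\rangle$ and $|\tau_{l+1}|\le\tau_l^2/2$. By induction, $|\tau_l|\le2(t/2)^{2^l}$.

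For the last vector, put $d=d_{s-1}(\tau_{s-1})$. By (\ref{chain}), $\langle a_s,d\rangle=\langle a_{s-1},d\rangle=-\|d\|^2/2$. Define
$$
a_s'=a_s+\zeta e_3,\qquad\zeta=\frac{\|d\|^2}{2\langle a_{s-1}',e_3\rangle}\le\frac{\tau_{s-1}^2}6 .
$$
Then $\langle a_{s-1}',a_s'\rangle=\langle a_{s-1},a_s\rangle$. Keep the vectors $b_0,b_1,c_j$ fixed, and let $M(t)$ be the new Gram matrix. It agrees with $M$ on $\Omega$ except at $(a_s,a_s)$, where it is larger by
$$
20\zeta+\zeta^2\le\tfrac72\tau_{s-1}^2\le14(t/2)^{2^s}.
$$

The inner products of $a_l'$ with $b_0,b_1,c_j$ are at least $1-t\ge0$. Each $a_l'$ has a positive first coordinate, a second coordinate in $[-1,8]$ and a third coordinate above $9$. So $M(t)$ is entrywise nonnegative. Its special pixels equal $1-t$, and every entry of $M(t)-M$ is $O(t)$ with an absolute constant.

Put $W(t)=\Lambda M(t)\Lambda$. The index $a_s$ is not rescaled, so (\ref{excess}) gives (\ref{flat}). The matrix in (\ref{line}) vanishes on the $2\times2$ block indexed by $a_0,b_1$. It has at most $4n$ further entries of size $O(Kt)$, and the rest are $O(t)$. Since $K\ge\sqrt n$, this gives (\ref{line}). The last assertion follows from $\|W(t)-x^*\|\ge K^2t$.
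\end{proof}

With $r=3$, this shows that the growth order $2^{n-2}$ in Theorem \ref{thm:growth} is optimal for every $n\ge4$.

\subsection{The iterates on these images}

\begin{theorem}\label{thm:lower}
Let $3\le r<n$ and $p=2^{n-r+1}$. Fix the parameter bounds. Apply Algorithm \ref{alg} to the data (\ref{data}), with $z^0=0$ or $z^0=u$, and with any sequences $\{\alpha_k\},\{\lambda_k\}$ satisfying \emph{(P1)} or \emph{(P2)}. Let $x^k$ denote either $x_g^k$ or $x_f^k$. Then the following hold.

\noindent \emph{(i)} There is $\kappa$, depending only on the parameter bounds, such that for $K\ge\kappa\sqrt n$ and either choice of $\cC$,
$$
\|x^k-x^*\|>\frac{\|x^*\|}{100}\qquad\text{for all }k\le2^p .
$$

\noindent \emph{(ii)} Let $\cC$ be the nonnegative matrices. There is $K_0$, depending only on $n$ and the parameter bounds, such that for $K\ge K_0$,
$$
\|x^k-x^*\|\ge\frac{K^2}2\,k^{-1/(p-2)}\qquad\text{for all }k\ge1 .
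$$

\noindent \emph{(iii)} The conclusion of \emph{(ii)} also holds for Soft-Impute.
\end{theorem}

\begin{proof}
Put $w(t)=W(t)+\gamma I$ and $\eta=1/(240L)$, with $L$ from Lemma \ref{lem:energy}. We take $K$ so large that $\eta K^4\ge7$. For $0<t\le1$, call the pair $(j,t)$ \emph{trapped} if
$$
\|z^j-w(t)\|^2+\|\Delta^j\|^2+\frac1{j+1}\le\eta K^4t^2 .
$$

We first record that
\begin{equation}\label{pixel}
\begin{gathered}
\text{if }\|y^k-w(t)\|\le K^2t/4,\text{ then each special pixel of }x^k\\
\text{is within }K^2t/4\text{ of }K^2(1-t).
\end{gathered}
\end{equation}
Indeed, $\prox_{\gamma g}$ and $2\prox_{\gamma g}-\mathrm{Id}$ are nonexpansive, and they send $w(t)$ to $W(t)$ and $W(t)-\gamma I$. The gradient of $h$ vanishes at missing pixels, and $P_{\cC}$ acts entrywise and fixes $K^2(1-t)$.

(i) In this part, constants depend only on the parameter bounds. We begin by finding a trapped pair $(j_0,1)$.

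Since $\|z^0-z^*\|\le cK^2$, (\ref{E2}) gives $\sum_iG_i\le cK^4$. So for every integer $J\ge1$ there is $i<J$ with $G_i\le cK^4/J$. Let $P^\perp=\mathrm{Id}-P_\Omega$. We have $\|v_g^k\|\le\sqrt n$ and
$$
x_g^k=y^k-\gamma v_g^k,\qquad P^\perp x_f^k=P^\perp P_{\cC}(y^k-2\gamma v_g^k),\qquad P^\perp z^0=0 .
$$
By induction there is $c_J$, depending also on $J$, such that
\begin{equation}\label{early}
\|P^\perp z^k\|+\|P^\perp x_g^k\|+\|P^\perp x_f^k\|\le c_J\sqrt n\qquad(k\le J).
\end{equation}
On the observed pixels, we use $z^{i+1}=x_g^i+\gamma v_g^i-\lambda_i\rho^i$ and $\|P_\Omega(x_g^i-x^*)\|^2\le G_i$. Also $\|w(1)-P_\Omega x^*\|\le c\sqrt nK$, by (\ref{line}) and because the other missing pixels of $x^*$ are small in the same way. With $j_0=i+1$, we obtain
$$
\|z^{j_0}-w(1)\|+\|\Delta^{j_0}\|\le\frac{cK^2}{\sqrt J}+c_J\sqrt n+c\sqrt n\,K .
$$
Choose first $J$ and then $\kappa$ large. Then $(j_0,1)$ is trapped, and $c_J\sqrt n\le K^2/4$.

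For $j_0\le k\le2^p$, (\ref{E1}) and (\ref{flat}) give
$$
\|y^k-w(1)\|^2\le L(\eta K^4+98)\le15L\eta K^4=K^4/16 .
$$
By (\ref{pixel}) and (\ref{early}), both special pixels of $x^k$ are at most $K^2/4$ for all $k\le2^p$. Hence $\|x^k-x^*\|\ge\frac34\sqrt2K^2>1.06K^2$. On the other hand,
$$
\|x^*\|^2\le(101^2+2^2+2)K^4+cnK^2,
$$
so $\|x^*\|\le102K^2$ for large $\kappa$. This proves (i).

(ii) From now on, constants and $O(\cdot)$ may depend on $n$ and the parameter bounds, but not on $K$, $t$ or the iteration index. Let $(j,t)$ be trapped, and put $N=\lfloor\eta K^4t^{2-p}\rfloor\ge t^{2-p}$. By (\ref{E1}) and (\ref{flat}),
\begin{equation}\label{window}
\|y^k-w(t)\|^2\le15L\eta K^4t^2=(K^2t/4)^2\qquad(j\le k\le j+2N).
\end{equation}
We claim that, for large $K$, there is a trapped pair $(j',t')$ with
\begin{equation}\label{next}
j+N<j'\le j+2N,\qquad3t/4\le t'\le1 .
\end{equation}

By (\ref{line}), $\|z^j-z^*\|\le CK^2t$. So (\ref{E2}) gives $\sum_{i\ge j}G_i\le CK^4t^2$, and there is $i\in[j+N,j+2N)$ with $G_i\le Ct^p$. Put $x=x_g^i$ and $\delta=t^{2^s}\le t^2$. Then
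\begin{equation}\label{good}
\|x\|_*-\tr x\le C\delta^2,\qquad\|P_\Omega(x-x^*)\|+\|\rho^i\|+\|\Delta^{i+1}\|\le C\delta .
\end{equation}

We first locate $x$. The diagonal is observed, so $\|x\|_*\le CK^2$. By Lemma \ref{lem:gap}(i) with $\bar Y=I$, the antisymmetric part of $x$ is $O(K\delta)$. Split the symmetric part into its positive and negative parts $S_+-S_-$. Symmetrization does not increase the nuclear norm, so $2\tr S_-\le\|x\|_*-\tr x\le C\delta^2$. Since $\Omega$ is symmetric, $\|P_\Omega(S_+-x^*)\|\le C\delta$.

The matrix $M'=\Lambda^{-1}S_+\Lambda^{-1}$ is therefore positive semidefinite, is bounded independently of $K$, and satisfies $\|P_\Omega(M'-M)\|\le C\delta$. As $\dim\ker M=s$, Lemmas \ref{lem:sturm} and \ref{lem:unique} give
$$
\|M'-M\|\le C\delta^{2^{-s}}=Ct .
$$
Rescaling multiplies by $K^2$ only the special pixels and two diagonal pixels, and the latter are controlled by (\ref{good}). So every entry of $x-x^*$ other than the special pixels is $O(Kt)$, and the two special pixels differ from each other by $O(Kt)$. Define $t'$ by $(x_f^i)_{a_0b_1}=K^2(1-t')$. We have shown that
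\begin{equation}\label{located}
x_g^i=x^*-K^2t'E+O(Kt),\qquad x_f^i=x^*-K^2t'E+O(Kt).
\end{equation}
By (\ref{window}) and (\ref{pixel}), $|t'-t|\le t/4$. Since $x_f^i$ is nonnegative, $t'\le1$.

We next show that $v_g^i=I+O(Kt)$. Every pixel of $x^*$ is at least $1$. By (\ref{located}), there is thus a constant $c_1>0$ such that $x_f^i$ is entrywise positive whenever $Kt<c_1$. In that case $v_f^i=0$, and
$$
v_g^i-I=\rho^i/\gamma-P_\Omega(x-x^*)=O(\delta).
$$
If $Kt\ge c_1$, then $\|v_g^i-I\|\le2\sqrt n\le CKt$.

Put $j'=i+1$. By (\ref{good}), (\ref{located}) and (\ref{line}),
\begin{equation}\label{landing}
z^{j'}=x_g^i+\gamma v_g^i-\lambda_i\rho^i=z^*-K^2t'E+O(Kt)=w(t')+O(Kt).
\end{equation}
Also $\|\Delta^{j'}\|\le Ct$ and $1/(j'+1)\le t^{p-2}\le t^2$. So $(j',t')$ is trapped as soon as $CK^2t^2\le\eta K^4(3t/4)^2$. This condition on $K$ does not involve $t$, and the claim follows.

Starting from $(j_0,1)$, we obtain trapped pairs $(j_l,t_l)$ with $t_l\ge3t_{l-1}/4$ and $j_l\ge j_{l-1}+t_{l-1}^{2-p}$. Let $l\ge1$ and $j_l\le k\le j_{l+1}$. Then $k\ge t_{l-1}^{2-p}$, and by (\ref{window}) and (\ref{pixel}),
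$$
\|x^k-x^*\|\ge\tfrac34K^2t_l\ge\tfrac12K^2t_{l-1}\ge\tfrac12K^2k^{-1/(p-2)} .
$$
For $k\le j_1$ the error is at least $\frac34K^2$, by (\ref{early}), (\ref{window}) and (\ref{pixel}). This proves (ii).

(iii) Here $v_f^i=0$ always, and the constraint was needed above only to get $t'\le1$. For Soft-Impute, $z^{k+1}=Tz^k$, and $T=(\mathrm{Id}-\nabla h)\circ\prox_g$ is nonexpansive. Hence
$$
\|z^{j'}-z^*\|\le\|u-z^*\|\le\sqrt2K^2+CK .
$$
The first two equalities in (\ref{landing}) then give $t'\le1+C/K$. If $t'>1$, then $t>4/5$, and replacing $t'$ by $1$ changes (\ref{landing}) only by $O(Kt)$. The rest of the proof is unchanged.
\end{proof}

The limit $x^*$ has rank $r$ and no zero pixel. So parts (ii) and (iii) match Theorem \ref{thm:upper}(a) for every $3\le r<n$, and they match Theorem \ref{thm:upper}(b) when $r=3$. Part (i) with $r=3$ and $K=\lceil\kappa\sqrt n\rceil$ gives $2^{2^{n-2}}$ iterations on integer data of size $O(n)$.

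\begin{remark}\rm
A high missing rate is not needed. At least $r^2$ pixels are observed. For $n\ge10$ and $r=\lceil0.9n\rceil$, at most $19\%$ of the pixels are missing, and the bound $2^p$ in (i) is still doubly exponential in $n$.
\end{remark}

\begin{remark}\rm
The image $W(1)$ is wrong by more than $1\%$, yet $F(W(1))-F^*\le98\cdot2^{-p}$. So on these data, whatever the algorithm, a bound on the objective gap must be doubly exponentially small in $n-r$ before it certifies $1\%$ accuracy.
\end{remark}

\begin{remark}\rm
For $r=3$, the graph of $\Omega$ lies in a path with two additional vertices, so it has treewidth at most three. The matrices $M(t)$ rule out any error bound exponent above $2^{-(n-3)}$ for the positive semidefinite completion problem. By \cite{Sturm}, its singularity degree is at least $n-3$. This improves the bound $\lfloor(n-1)/3\rfloor$ of \cite{Tan} for treewidth three.
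\end{remark}

\section{Conclusions and future works}

Under (P1) or (P2), the convergence theorems of \cite{CTY} can be strengthened on the inpainting model to the rate $k^{-1/(2^{n-r+1}-2)}$, and for square images with $3\le r<n$ they can be strengthened no further. The exponent is the same with and without inertia. On some well-posed instances with small integer data, even $1\%$ accuracy takes doubly exponentially many iterations.

Several cases are not settled here. For limits of rank at most two we have upper bounds only, and we do not expect Theorem \ref{thm:upper}(a) to be sharp for the images in that case. Our analysis does not cover inertial parameters tending to one, or the general summability condition of \cite[Theorem 3.2]{CTY} beyond the safeguard (P2). Finally, the scale $K$ depends on the parameter bounds. It would be interesting to know whether one image of each size and rank attains the lower bound for all of them.

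\end{document}
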